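\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\niparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Sparsity before Quantization:\\ From Case Analysis to Best Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are often compressed by both magnitude-based sparsity and max-scaled quantization.
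\citet{harma} showed that these two methods are \emph{non-orthogonal}: the error of their composition can exceed the sum of their separate errors.
They also showed that pruning first is the better order, and they bounded the additional error of the other order.
Their comparison of the orders and their bound both rest on tracking elements that collide under quantization.
In this paper, we prove all of their theorems in a few lines each, with no such tracking.
The optimal order follows from the monotonicity of one scalar function, the bound from two triangle inequalities, and both forms of non-orthogonality from one example.
The shorter proofs also give stronger statements.
In every $L_p$ norm, pruning and then quantizing returns a nearest sparse vector on the quantization grid, and the additional error of the reverse order is at most half the earlier bound.
\end{abstract}

\section{Introduction}

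Sparsity shrinks a deep neural network by setting small weights to zero, and quantization shrinks it by rounding numbers to a coarse grid.
When the two are combined, one can prune first (S$\rightarrow$Q) or quantize first (Q$\rightarrow$S).
It is natural to ask which order is better, and whether the combined error stays below the sum of the two separate errors.

\citet{harma} answered both questions for magnitude-based sparsity and max-scaled block-wise quantization.
At the tensor level, S$\rightarrow$Q never exceeds that sum, while Q$\rightarrow$S can exceed it by a bounded amount and never has a smaller $L_1$ error than S$\rightarrow$Q.
At the dot-product level, either order can exceed the sum.
Most of the work in their analysis concerns \emph{collisions}, in which two elements round to the same value and the larger one is then pruned.
To bound the error of Q$\rightarrow$S, they estimate the distance between colliding elements and match the two pruned sets by a permutation.
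To compare the orders, they examine an exchanged pair, with separate cases for the position of its common rounded value.

In this paper, we replace these arguments by two observations about best approximation.
\underline{\textbf{First}}, the error saved by keeping an element in rounded form, rather than pruning it, is a nondecreasing function of its magnitude.
Thus the mask of S$\rightarrow$Q is at least as good as every other mask.
\underline{\textbf{Second}}, the mask of Q$\rightarrow$S is the best one for the \emph{quantized} block, so an upper bound may use the mask of S$\rightarrow$Q in its place.
Neither step needs to know where the two masks differ.
This gives the following results:
\begin{itemize}
\item \textbf{Optimal Order without Cases}: We show that S$\rightarrow$Q returns a nearest N:M sparse vector on the grid of the block, in every $L_p$ norm. The earlier $L_1$ comparison with Q$\rightarrow$S is a special case.
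\item \textbf{A One-Line Bound for the Reverse Order}: We bound the additional error of Q$\rightarrow$S without using any property of the quantizer. The constant falls from $2$ to $1$.
\item \textbf{One Example for Non-Orthogonality}: A single weight block serves at both the tensor and dot-product levels, for every format considered, every N:M pattern, and every deterministic rule for breaking ties.
\end{itemize}

\section{Related work}

\niparagraph{Quantization.}
Max-scaled formats choose one grid per block from the largest magnitude in that block.
They include symmetric integer quantization \citep{dettmers}, HBFP \citep{drumond}, and the microscaling formats MXINT and MXFP \citep{rouhani}.
Our proofs treat these formats together, as rounding to a symmetric grid.

\niparagraph{Sparsity.}
Magnitude pruning is used in unstructured form \citep{han} and with N:M patterns \citep{mishra}.
In approximation theory it is known as best $k$-term approximation \citep{cohen}.
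The error of that approximation is $1$-Lipschitz in the input (see, e.g., \citealp[Chapter~2]{foucart}), and our bound for Q$\rightarrow$S is an instance of the standard argument for this fact.
\citet{beck} use symmetry to compute Euclidean projections onto sparse vectors under further constraints.
Our optimality theorem is a statement of the same kind, for a grid and for all $L_p$ norms.

\niparagraph{Combining sparsity and quantization.}
The closest work is \citet{harma}, to whom the framework and the original theorems are due.
We reuse two of their ideas: pruning preserves the scale of a block, and a collision produces a counterexample.
\citet[Lemma~1]{pandey} apply the same splitting argument for S$\rightarrow$Q to a rule that prunes trailing coordinates.
\citet{kim} study compression order for a wider range of methods, under assumptions that link layer-wise error to model performance; their theorems concern a different setting.
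In work on image compression, \citet[Appendix~C.2]{vaisman} choose a sparse quantized vector by ranking coordinates by the squared error that each one saves, and note that for signs this is ranking by magnitude.
We use the $L_p$ form of this score and show that it is monotone in the magnitude for every symmetric grid.
We know of no earlier proof of the order comparison or the Q$\rightarrow$S bound other than those of \citet{harma}.

\section{Non-orthogonality and the optimal order}
\label{sec:theory}

This section sets up the two transformations and states the results, first for tensors and then for dot products.
Theorems~\ref{thm:sq}, \ref{thm:qs}, \ref{thm:upper} and~\ref{thm:dot} carry the same numbers as their counterparts in \citet{harma}.
Theorem~\ref{thm:upper} also contains their Theorem~J.1, and Theorem~\ref{thm:opt} contains their Theorem~J.2.
The proofs are in Appendix~\ref{app:proofs} and rely on no cited result.
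Throughout, $\|\cdot\|$ is the $L_p$ norm for an arbitrary $p\in[1,\infty)$.
For a set of indices $T$, the vector $\bx_T$ agrees with $\bx$ on $T$ and is zero elsewhere.

\begin{definition}[\textbf{Max-scaled block-wise quantization}]
\label{def:q}
A format assigns to each scale $\sigma>0$ a closed \emph{grid} $G_\sigma\subset\R$ with $0\in G_\sigma=-G_\sigma$, where $1$ is an isolated point of $G_1$.
Write $Q(t,\sigma)$ for a point of $G_\sigma$ nearest to $t$, chosen by any fixed rule.
A block $\bx\in\R^n$ is quantized by
\[
q(\bx)_i=Q(x_i,\|\bx\|_\infty),\qquad q(\mathbf 0)=\mathbf 0 .
\]
\end{definition}

Appendix~\ref{app:formats} lists the grids of INT, HBFP, MXINT and MXFP, and also treats other rounding rules.
The condition on $G_1$ is used only to write down examples.

\begin{definition}[\textbf{Magnitude-based sparsity}]
Let $1\le N<M$ with $M$ dividing $n$, and split the indices into consecutive groups of size $M$.
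A \emph{mask} is a set with exactly $N$ indices in each group, and a vector is \emph{N:M sparse} if it vanishes outside some mask.
We set $s(\bx)=\bx_K$, where the mask $K$ selects $N$ elements of largest magnitude in each group.
Ties are broken by any deterministic rule.\footnote{The threshold formula in Definition~3.2 of \citet{harma} would retain all tied elements. Their proofs and their Section~4 retain at most $N$ per group, and we follow that convention.}
Unstructured sparsity is the case $M=n$.
\end{definition}

Since $K$ selects the largest magnitudes in each group,
\begin{equation}
\label{eq:top}
\sum_{i\in T}\varphi(|x_i|)\le\sum_{i\in K}\varphi(|x_i|)
\quad\text{for every mask $T$ and every nondecreasing $\varphi:[0,\infty)\to\R$.}
\end{equation}

\subsection{Tensor-level analysis}

\begin{definition}[\textbf{Transformation error}]
The error of a map $f:\R^n\to\R^n$ on the block $\bx$ is $\eps_f(\bx)=\bx-f(\bx)$.
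\end{definition}

\begin{definition}[\textbf{Tensor-level orthogonality}]
The maps $q$ and $s$ are \emph{orthogonal} if $\|\eps_c(\bx)\|\le\|\eps_q(\bx)\|+\|\eps_s(\bx)\|$ for all $\bx$ and for both compositions $c\in\{q\circ s,\ s\circ q\}$.
\end{definition}

Given $\bx$, write $\by=q(\bx)$ and $\be=\bx-\by=\eps_q(\bx)$.
Let $K$ and $L$ be the masks that $s$ selects for $\bx$ and for $\by$.
Let $P$ be the complement of $K$, so that $\eps_s(\bx)=\bx_P$.
Pruning leaves $\|\bx\|_\infty$ unchanged and $0$ rounds to $0$, so the two orders mask the same vector:
\begin{equation}
\label{eq:masks}
q(s(\bx))=\by_K,\qquad s(q(\bx))=\by_L .
\end{equation}

\begin{theorem}
\label{thm:sq}
The order S$\rightarrow$Q incurs no additional error: for all $\bx\in\R^n$,
\[
\|\eps_{q\circ s}(\bx)\|\le\|\eps_q(\bx)\|+\|\eps_s(\bx)\| ,
\]
and equality holds for some nonzero $\bx$.
\end{theorem}

\begin{theorem}
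\label{thm:qs}
The order Q$\rightarrow$S can incur additional error: there is a block $\bw\in\R^n$ with
\[
\|\eps_{s\circ q}(\bw)\|>\|\eps_q(\bw)\|+\|\eps_s(\bw)\| .
\]
Hence $q$ and $s$ are non-orthogonal at the tensor level.
\end{theorem}

To find $\bw$, we start from $N+1$ equal elements and slightly lower one that $s$ keeps.
Quantization undoes the change, so Q$\rightarrow$S still keeps that element although it is now the smallest of them.
The next theorem limits the additional error on any block.

\begin{theorem}
\label{thm:upper}
Let $k=\frac{M-N}{M}\,n$ be the number of pruned positions. For all $\bx\in\R^n$,
\begin{equation}
\label{eq:upper}
\|\eps_{s\circ q}(\bx)\|\le\|\eps_q(\bx)\|+\|\eps_s(\bx)\|+\|\eps_q(\bx)_P\| .
\end{equation}
In particular, the additional error is at most $\mathit{step}\cdot k^{1/p}$ for any $\mathit{step}\ge\|\eps_q(\bx)\|_\infty$.
For $p=1$, equality in \eqref{eq:upper} occurs with all three terms positive.
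\end{theorem}

\citet{harma} obtain $2\cdot\mathit{step}\cdot k^{1/p}$, where $\mathit{step}$ is the supremum of $\|\eps_q(\bx)\|_\infty$ over all inputs.
Our proof uses only the triangle inequality and the fact that $\by_L$ is at least as close to $\by$ as $\by_K$ is.
For the distance to $\bx$, the comparison goes the other way.

\begin{theorem}
\label{thm:opt}
Let $\bx\ne\mathbf 0$ and let $G=G_{\|\bx\|_\infty}$ be its grid.
Then $q(s(\bx))$ is a nearest point to $\bx$ among all N:M sparse vectors in $G^n$.
In particular, S$\rightarrow$Q is the optimal order: for all $\bx\in\R^n$,
\begin{equation}
\label{eq:order}
\|\eps_{q\circ s}(\bx)\|\le\|\eps_{s\circ q}(\bx)\| .
\end{equation}
\end{theorem}

The idea is clearest for $p=1$, which is the case of \eqref{eq:order} treated by \citet{harma}.
An element of magnitude $t$ costs $t$ if it is pruned and $\dist(t,G)$ if it is kept and rounded.
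The saving $t-\dist(t,G)$ is nondecreasing, because distance to a set is $1$-Lipschitz.
So it is best to keep the largest elements.

\subsection{Dot-product-level analysis}

We now pair an activation block $\bx$, which is only quantized, with a weight block $\bw$, which is both quantized and pruned.

\begin{definition}[\textbf{Dot-product error}]
For maps $f,g:\R^n\to\R^n$, let $\eps^D_{f,g}(\bx,\bw)=\langle\bx,\bw\rangle-\langle f(\bx),g(\bw)\rangle$.
With $I$ the identity, $\eps^D_{I,s}$ is the error of sparsity alone and $\eps^D_q:=\eps^D_{q,q}$ is the error of quantization alone.
\end{definition}

\begin{theorem}
\label{thm:dot}
Sparsity and quantization are non-orthogonal at the dot-product level: there are $\bx,\bw\in\R^n$ such that, for both $c=q\circ s$ and $c=s\circ q$,
\begin{equation}
\label{eq:dotex}
|\eps^D_{q,c}(\bx,\bw)|>|\eps^D_{I,s}(\bx,\bw)|+|\eps^D_q(\bx,\bw)| .
\end{equation}
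Furthermore, with the correction vector $\tilde\eps_c=\eps_c-\eps_q-\eps_s$, all $\bx,\bw\in\R^n$ satisfy
\begin{equation}
\label{eq:dotub}
|\eps^D_{q,c}(\bx,\bw)|\le|\eps^D_{I,s}(\bx,\bw)|+|\eps^D_q(\bx,\bw)|
+|\langle q(\bx),\tilde\eps_c(\bw)\rangle|+|\langle\eps_q(\bx),\eps_s(\bw)\rangle| .
\end{equation}
\end{theorem}

The example is the block $\bw$ of Theorem~\ref{thm:qs}, paired with an activation that is perpendicular to it both before and after quantization.

\section{Discussion}

The simplification lies mainly in Theorems~\ref{thm:upper} and~\ref{thm:opt}, as Table~\ref{tab:compare} shows.
Our proofs of Theorem~\ref{thm:sq} and of inequality \eqref{eq:dotub} are those of \citet{harma}, written more compactly.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the earlier proofs and of the present ones.}
\label{tab:compare}
\begin{tabular}{@{}p{0.18\linewidth}p{0.41\linewidth}p{0.33\linewidth}@{}}
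\toprule
\textbf{Result} & \textbf{\citet{harma}} & \textbf{This paper}\\
\midrule
Optimal order & Cases on duplicates, a zero case, and three subcases for an exchanged pair ($L_1$) & One monotone function (all $L_p$, against all sparse grid vectors)\\[3pt]
Q$\rightarrow$S bound & A distance estimate for collisions and a permutation between pruned sets (constant $2$) & Two triangle inequalities (constant $1$)\\[3pt]
Non-orthogonality & Two numerical examples (INT4 and HBFP4, 1:2 sparsity) & One weight block (all formats and patterns)\\
\bottomrule
\end{tabular}
\end{table}

Like the originals, our theorems are stated for one block.
The inequalities of Theorems~\ref{thm:sq} and~\ref{thm:upper} keep their proofs when unstructured pruning acts on a tensor of many blocks.
Each block then either retains an element of maximal magnitude or becomes zero, so \eqref{eq:masks} still holds.
Theorem~\ref{thm:opt} compares vectors on one common grid.
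It makes no claim about a different choice of scale, or about model accuracy after fine-tuning.

\section{Conclusion}

Both compression orders apply a mask to the quantized block.
The mask of S$\rightarrow$Q best approximates the original block, and the mask of Q$\rightarrow$S best approximates the quantized one.
The first fact gives the optimal order and the second bounds the error of the reverse order.
A collision is needed only to exhibit non-orthogonality.

\appendix

\section{Proofs of the theorems}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
By \eqref{eq:masks},
\[
\|\eps_{q\circ s}(\bx)\|=\|\bx-\by_K\|=\|\be_K+\bx_P\|\le\|\be\|+\|\bx_P\| .
\]
Equality holds whenever $\be=\mathbf 0$, for instance on the all-ones block.
For $p=1$ it holds exactly when $\be_P=\mathbf 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qs}]
Let $\bb_1,\dots,\bb_n$ be the standard basis and put $\bu=\bb_1+\dots+\bb_{N+1}$.
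Pruning removes exactly one of these ones, say $s(\bu)=\bu-\bb_j$.
Pick $i\le N+1$ with $i\ne j$.
Since $1$ is isolated in $G_1=-G_1$, there is $\delta\in(0,1)$ such that $\pm(1-\delta)$ rounds to $\pm1$ at scale $1$.
The block $\bw=\bu-\delta\bb_i$ has scale $1$, and
\begin{equation}
\label{eq:witness}
q(\bw)=\bu,\qquad s(\bw)=q(s(\bw))=\bu-\bb_i,\qquad s(q(\bw))=\bu-\bb_j .
\end{equation}
Therefore
\[
\|\eps_{s\circ q}(\bw)\|=\|\bb_j-\delta\bb_i\|>1=\delta+(1-\delta)=\|\eps_q(\bw)\|+\|\eps_s(\bw)\| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Applying \eqref{eq:top} to $\by$ and its mask $L$, with $\varphi(t)=t^p$, gives $\|\by-\by_L\|\le\|\by-\by_K\|=\|\by_P\|$. Hence
\[
\|\bx-\by_L\|\le\|\be\|+\|\by-\by_L\|\le\|\be\|+\|\by_P\|\le\|\be\|+\|\bx_P\|+\|\be_P\| ,
\]
which is \eqref{eq:upper}.
Since $|P|=k$, we have $\|\be_P\|\le\|\be\|_\infty\,k^{1/p}$.
For $p=1$, the block in \eqref{eq:witness} gives the equality $1+\delta=\delta+(1-\delta)+\delta$.
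\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
As $G=-G$, every $t\ge0$ has a nonnegative nearest point in $G$, so
\[
\varphi(t):=t^p-\dist(t,G)^p=\max_{a\in G,\ a\ge0}\bigl(t^p-|t-a|^p\bigr) .
\]
Each term of the maximum is nondecreasing in $t$, being the increment of the convex function $|\cdot|^p$ over the interval $[t-a,t]$.
Thus $\varphi$ is nondecreasing.
Let $\bz\in G^n$ vanish outside a mask $T$.
For each $i$ we have $|x_i-z_i|\ge|x_i-y_i|=\dist(|x_i|,G)$, so \eqref{eq:top} yields
\[
\|\bx-\bz\|^p\ \ge\ \|\bx\|^p-\sum_{i\in T}\varphi(|x_i|)\ \ge\ \|\bx\|^p-\sum_{i\in K}\varphi(|x_i|)\ =\ \|\bx-\by_K\|^p .
\]
This is the first claim, since $q(s(\bx))=\by_K$ is itself an N:M sparse vector in $G^n$.
Taking $\bz=\by_L$ gives \eqref{eq:order}, which is trivial for $\bx=\mathbf 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dot}]
Take $\bw$ as in \eqref{eq:witness} and $\bx=\bb_i-(1-\delta)\bb_j$, so that $q(\bx)=\bb_i-\bb_j$.
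Then $\langle\bx,\bw\rangle=\langle q(\bx),q(\bw)\rangle=0$, and \eqref{eq:witness} gives
\[
\eps^D_q=0,\qquad \eps^D_{I,s}=1-\delta,\qquad \eps^D_{q,\,q\circ s}=1,\qquad \eps^D_{q,\,s\circ q}=-1 .
\]
This proves \eqref{eq:dotex}.
For arbitrary $\bx$ and $\bw$, we have $q(\bw)-c(\bw)=\eps_s(\bw)+\tilde\eps_c(\bw)$ and $q(\bx)=\bx-\eps_q(\bx)$. Hence
\[
\eps^D_{q,c}-\eps^D_q=\langle q(\bx),\,q(\bw)-c(\bw)\rangle
=\eps^D_{I,s}-\langle\eps_q(\bx),\eps_s(\bw)\rangle+\langle q(\bx),\tilde\eps_c(\bw)\rangle ,
\]
and \eqref{eq:dotub} follows from the triangle inequality.
\end{proof}

\section{Grids of the numerical formats}
\label{app:formats}

The four formats considered by \citet[Appendix~K]{harma} round to the following grids, with bit-width $m\ge2$.
\begin{enumerate}
\item INT$m$: $G_\sigma=\dfrac{\sigma}{2^{m-1}-1}\,\mathbb Z$.
\item HBFP$m$ and MXINT$m$: $G_\sigma=2^{\lceil\log_2\sigma\rceil-(m-1)}\,\mathbb Z$.
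\item MXFP$m$: $G_\sigma=2^{\lceil\log_2\sigma\rceil}F$, where $F$ consists of $0$ and the signed floating-point numbers of the element type.
\end{enumerate}
Each grid is closed, is symmetric, and contains $0$, and in each case $1$ is an isolated point of $G_1$.
So Definition~\ref{def:q} applies.

\niparagraph{Other rounding rules.}
The results of \citet{harma} do not depend on rounding exactly to the nearest point, and neither does our recovery of them.
The inequality of Theorem~\ref{thm:sq} uses only $Q(0,\sigma)=0$.
Inequalities \eqref{eq:upper} and \eqref{eq:dotub} hold for any map $q$.
The examples need, in addition, only that $\pm1$ and $\pm(1-\delta)$ round to $\pm1$ at scale $1$.
The comparison of the orders extends as follows, by the collision idea of \citet{harma} with convexity in place of their cases.

\begin{proposition}
Inequality \eqref{eq:order} holds whenever each map $Q(\cdot,\sigma)$ is odd and nondecreasing.
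\end{proposition}

\begin{proof}
Identity \eqref{eq:masks} still holds, $|y_i|$ is a nondecreasing function of $|x_i|$, and $|x_i-y_i|=\bigl||x_i|-|y_i|\bigr|$.
Put $\gamma_i=|x_i|^p-|x_i-y_i|^p$, so that $\|\bx-\by_T\|^p=\|\bx\|^p-\sum_{i\in T}\gamma_i$.
Let $i\in K\setminus L$ and $j\in L\setminus K$ lie in the same group.
Then $|x_i|\ge|x_j|$, so $|y_i|\ge|y_j|$, while the choice of $L$ gives $|y_j|\ge|y_i|$.
Call the common value $a$.
Since $t^p-|t-a|^p$ is nondecreasing in $t\ge0$, we get $\gamma_i\ge\gamma_j$.
The sets $K\setminus L$ and $L\setminus K$ have equally many indices in each group, so $\sum_{i\in K}\gamma_i\ge\sum_{i\in L}\gamma_i$.
\end{proof}

These remarks also cover the MXFP formula as printed in \citet{harma}, which rescales by $\sigma$ rather than by $2^{\lceil\log_2\sigma\rceil}$.
With midpoints rounded symmetrically in sign, that rule is odd and nondecreasing, and it is nearest rounding at $\sigma=1$.

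\end{document}
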